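# Adaptive Tube MPC Without a Common Gain: A Margin Polynomial in the Number of Vertices at Any Fixed Uncertainty Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model predictive control (MPC) of constrained discrete-time linear systems whose constant, unknown matrices lie in the convex hull of $L$ vertices. The state is measured and a disturbance bound is known. Each model in the hull is assumed to have its own robust control invariant set for a symmetric reference disturbance set. Let $\sigma$ be the radius of the hull, normalized so that lumping the parametric error into that disturbance set requires $\sigma<1$. For arbitrary $\sigma$, we construct a recursively feasible adaptive tube MPC that redesigns its tube $O(\sigma^2\log L)$ times. It satisfies the constraints when the disturbance and initial state are smaller than their known-model limits by a factor $O(L^\gamma)$. Any $\gamma>\pi\sigma^2/2$ is attainable, regardless of the state dimension. Conversely, for $\sigma>1$ and $L\to\infty$, there are instances of growing dimension on which every causal controller needs an exponent of at least $\max\{\log_2\sigma,\ \sigma^2/e-1\}$. For fixed $L$ and $\sigma\to\infty$, the worst-case factor grows polynomially in $\sigma$, with degree between $L-1$ and $(1+\sqrt{L-1})^2$.

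## 1 Introduction

Model predictive control (MPC) enforces hard state and input constraints by solving a constrained optimal control problem (COCP) at every sampling instant. Its guarantees depend on the prediction model. When the model is uncertain, part of the constraint set has to be held in reserve, and a basic design question is how large this reserve must be.

Tube-based MPC [1, 2] handles additive disturbances by enclosing all possible trajectories in a sequence of sets. Adaptive variants [3, 4] add set-membership identification, so that the tube narrows as parameter values are ruled out. They typically start from one feedback gain that quadratically stabilizes the whole uncertainty set.

Dey and Bhasin [5] proposed to avoid this requirement by treating the parametric error as a disturbance and recomputing the gain, terminal set and tube cross-section for each new estimate. Their terminal set, however, has to absorb the errors of all admissible models at once. As Remark 1 shows, this still produces a common stabilizing gain, though not necessarily a common quadratic Lyapunov function. The question raised by their work therefore remains. If every model in a polytope can be kept within the constraints when it is known, what additional margin is needed when it is unknown?

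Several results address large uncertainty in other ways. The scheme in [6] allows arbitrarily large parameter sets for open-loop stable plants with soft state constraints. Without constraints and disturbances, every compact set of stabilizable systems admits a stabilizing nonlinear dynamic controller [7]. Consistent model chasing [8, 9] handles adversarial disturbances, but the transient bounds in [9] grow exponentially with the local dimension. Exponential growth is unavoidable for unstructured sets of systems [10]. For a scalar plant with an unknown pole, the optimal peak is known exactly [11]. Entropic mirror descent has been used to obtain nearly dimension-free regret bounds in adaptive control [12]. Our concern is the peak of the state and input, which is what hard constraints restrict.

In this work, we show that the required margin is governed by two numbers: the number of vertices $L$ and a normalized radius $\sigma$ of the polytope. We assume exact state measurements, a constant parameter and a known disturbance bound. We also assume that each model in the polytope has its own invariant set for a fixed symmetric disturbance set. Sets belonging to different models need not be related. The margin is the factor by which the tolerable disturbance must be reduced because the model is unknown. Its worst-case value is denoted by $\Gamma(\sigma,L)$.

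The main contributions are twofold. First, we give a recursively feasible adaptive tube MPC whose margin is $O(L^\gamma)$ for any $\gamma>\pi\sigma^2/2$. The initial state must lie in a correspondingly scaled invariant set of the initial model. The bound does not involve the system dimensions, contraction rates or the conditioning of Lyapunov functions. The scheme needs no excitation, compatibility test or backup problem. Second, we prove lower bounds for all causal controllers. For $\sigma<1$, the lumped design is optimal in the worst case over $L$. For each $\sigma\ge2$, the degree of $\Gamma$ as $L\to\infty$ lies between $\sigma^2/5$ and $\pi\sigma^2/2$. For each $L$, its degree as $\sigma\to\infty$ is $L+O(\sqrt L)$. The lower bounds use instances whose state dimension grows with $L$.

Some ingredients are established. Combining invariant sets of different gains is known from interpolation MPC [13] and tube blending [14]. Entropy projection is due to Csiszár [15], and the way we count updates appears in boosting [16]. The new steps are to combine invariant sets of different models, to bound the resulting growth of the tube by the entropy spent in learning, and to construct plants on which probing comes too late.

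*Notations:* The Minkowski sum is $\oplus$ and the convex hull is $\mathbf{co}$. The integers from $a$ to $b$ form $\mathbb I_a^b$. We write $\|x\|_Q^2\triangleq x^\top Qx$, use $\|\cdot\|_1$ for the $1$-norm, and set $0\ln0=0$. A set $\mathbb A$ is symmetric if $\mathbb A=-\mathbb A$.

## 2 Problem Statement

Consider the system and constraints

$$x_{t+1}=Ax_t+Bu_t+d_t=\psi g_t+d_t,\tag{1}$$

$$g_t\in\mathbb Y\triangleq\mathbb X\times\mathbb U\qquad\forall t\in\mathbb I_0^\infty,\tag{2}$$

where $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R^m$, and $g_t\triangleq(x_t,u_t)$. The parameter $\psi\triangleq[A\ \ B]$ is constant and unknown. It belongs to

$$\Psi\triangleq\mathbf{co}\{\psi^{[1]},\dots,\psi^{[L]}\},$$

where the $L\ge2$ vertices are known and may repeat. The disturbance satisfies $d_t\in\delta\mathbb W$ for a known $\delta>0$. The sets $\mathbb X$, $\mathbb U$ and $\mathbb W$ are known bounded convex polytopes with the origin in their interiors, and $\mathbb W$ is symmetric.

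A *causal controller* is any rule that determines $u_t$ from $x_0,\dots,x_t$. The *objective* is to find one that satisfies (2) for all admissible $\psi$ and $d$ and steers the state to a neighbourhood of the origin. We want $\delta$ to be as large as possible.

## 3 COCP components without adaptation

### 3.1 Disturbance set and uncertainty radius

Let $\|\cdot\|_{\mathbb W}$ be the norm with unit ball $\mathbb W$. For $\Delta\in\mathbb R^{n\times(n+m)}$, define the norm

$$\|\Delta\|\triangleq\max_{g\in\mathbb Y}\|\Delta g\|_{\mathbb W}.$$

Thus $\|\Delta g\|_{\mathbb W}\le\beta\|\Delta\|$ whenever $g\in\beta\mathbb Y$. Throughout, $\sigma>0$ bounds the *radius* of $\Psi$, meaning that some $\psi_c\in\Psi$ satisfies

$$\|\psi^{[l]}-\psi_c\|\le\sigma\qquad\forall l\in\mathbb I_1^L.\tag{3}$$

Under (2), the lumped disturbance $(\psi-\psi_c)g_t+d_t$ then belongs to $(\sigma+\delta)\mathbb W$.

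### 3.2 Invariant sets of individual models

**Assumption 1.** For each $\hat\psi\in\Psi$, there is a compact convex set $\mathbb G(\hat\psi)\subseteq\mathbb Y$ containing the origin whose projection $\mathbb S(\hat\psi)$ onto the state space satisfies

$$\hat\psi\,\mathbb G(\hat\psi)\oplus\mathbb W\subseteq\mathbb S(\hat\psi).\tag{4}$$

For example, one may take $\mathbb G(\hat\psi)=\{(x,Kx)\mid x\in\mathbb S\}$, where $K$ and the admissible robust positively invariant set $\mathbb S$ are designed for $\hat\psi$ alone.

If every pair in $\Psi$ is stabilizable, the assumption holds for a sufficiently small $\mathbb W$. Indeed, a gain and a small contractive ellipsoid for one model remain valid near that model, and finitely many such neighbourhoods cover $\Psi$.

If $\mathbb X$ and $\mathbb U$ are symmetric, the assumption says exactly that each model, when known, can satisfy (2) from $x_0=0$ with $\delta=1$. To see this, take $\mathbb S(\hat\psi)$ to be the maximal robust control invariant set, and let $\mathbb G(\hat\psi)$ consist of all $g\in\mathbb Y$ with $\hat\psi g\oplus\mathbb W\subseteq\mathbb S(\hat\psi)$. This leads to the following measure of the cost of not knowing the model.

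**Definition 1.** Consider all instances of Section 2, in any dimensions $n$ and $m$, that have $L$ vertices and satisfy (3) and Assumption 1. The *margin* $\Gamma(\sigma,L)$ is the infimum of all $\Gamma>0$ such that every such instance admits a causal controller ensuring (2) from $x_0=0$ with $\delta=1/\Gamma$.

If $\sigma<1$ and $\delta=1-\sigma$, then (4) allows us to choose $g_t\in\mathbb G(\psi_c)$ at all times. Hence

$$\Gamma(\sigma,L)\le\frac1{1-\sigma}\qquad\text{for }\sigma<1.\tag{5}$$

This argument gives nothing when $\sigma\ge1$.

**Remark 1.** In [5], the lumped disturbance set $\mathbb W_0$ contains $(\hat\psi-\hat\psi_0)\mathbb Y\oplus\mathbb D$ for every $\hat\psi\in\Psi$. Here $\hat\psi_0$ is the initial estimate, and the disturbance set $\mathbb D$ has the origin in its interior. The initial gain $K_0$ is assumed to have an admissible terminal set $\mathbb X_{TS}$ that is invariant against $\mathbb W_0$. It follows that

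$$(\hat A+\hat BK_0)\mathbb X_{TS}\oplus\mathbb D\subseteq\mathbb X_{TS}\qquad\forall[\hat A\ \ \hat B]\in\Psi.$$

Since $\mathbb X_{TS}$ is bounded, $K_0$ stabilizes every model. When $\mathbb W_0$ is symmetric, that setting falls under Assumption 1 with $\mathbb W=\mathbb W_0$ and $\sigma<1$.

### 3.3 Homothetic tube parameterization

The tube-sections will have the form $\beta\mathbb S$, with shape $\mathbb S$ and scaling factor $\beta$. Fix $\mu\in(0,1]$ such that $\mu\mathbb X\subseteq\mathbb W$. The next lemma converts unused disturbance capacity into contraction.

**Lemma 1.** Let $\mathbb G\subseteq\mathbb Y$ be compact and convex, with projection $\mathbb S$. Suppose $\hat\psi\mathbb G\oplus\omega\mathbb W\subseteq\mathbb S$ for some $\omega\in(0,1]$. If $\beta>0$, $r\ge0$, $g\in\beta\mathbb G$ and $\|x^+-\hat\psi g\|_{\mathbb W}\le\omega\beta-r$, then $x^+\in(\beta-\mu r)\mathbb S$.

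*Proof:* We have $x^+\oplus\mu r\mathbb S\subseteq x^+\oplus r\mathbb W\subseteq\beta\mathbb S$. Therefore $z^\top x^+\le(\beta-\mu r)\max_{s\in\mathbb S}z^\top s$ for every $z$. Since $\beta-\mu r\ge0$ and $\mathbb S$ is compact and convex, the claim follows. $\blacksquare$

## 4 Adaptive tube MPC framework

Choose $\kappa,\varepsilon,\nu>0$ with $\kappa+\varepsilon+\nu=1$. They divide the capacity $\mathbb W$ in (4) among three uses: differences between past and present estimates, undetected error in the present estimate, and the disturbance. Define

$$\underline\beta\triangleq\frac\delta\nu,\qquad\lambda\triangleq1-\mu\nu,\qquad\gamma\triangleq\frac{\pi\sigma^2}{2\kappa^2}.\tag{6}$$

The index $j$ counts the redesigns of the tube, and $\beta_t$ is its scaling factor at time $t$.

### 4.1 Parameter learning and uncertainty set refinement

Let $\Theta_0$ be the probability simplex in $\mathbb R^L$. For $\theta\in\Theta_0$, put

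$$\psi(\theta)\triangleq\sum_{l=1}^L\theta^{[l]}\psi^{[l]},\qquad h(\theta)\triangleq\sum_{l=1}^L\theta^{[l]}\ln\big(L\theta^{[l]}\big)\in[0,\ln L].$$

Given the current set $\Theta_j$, the estimate is its point of maximum entropy:

$$\theta_j\triangleq\arg\min_{\theta\in\Theta_j}h(\theta),\qquad\hat\psi_j\triangleq\psi(\theta_j),\qquad h_j\triangleq h(\theta_j).\tag{7}$$

In particular, $\hat\psi_0$ is the average of the vertices and $h_0=0$. A redesign is triggered only when

$$\|x_{t+1}-\hat\psi_jg_t\|_{\mathbb W}>\delta+\varepsilon\beta_t.\tag{8}$$

In that event, we set

$$\Theta_{j+1}\triangleq\{\theta\in\Theta_j\mid\|x_{t+1}-\psi(\theta)g_t\|_{\mathbb W}\le\delta\}.\tag{9}$$

**Lemma 2.** The sets $\Theta_j$ are nonempty, and for all $i\le j$,

$$\|\hat\psi_j-\hat\psi_i\|^2\le2\sigma^2(h_j-h_i).\tag{10}$$

*Proof:* Every $\Theta_j$ contains any $\theta\in\Theta_0$ with $\psi(\theta)=\psi$.

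Put $v=\theta_j-\theta_i$ and $f(s)=h(\theta_i+sv)$ for $s\in[0,1]$. The segment lies in $\Theta_i$, so $f(s)\ge f(0)$. For $s\in(0,1)$, the Cauchy–Schwarz inequality gives

$$f''(s)=\sum_{l:\,v^{[l]}\ne0}\frac{(v^{[l]})^2}{\theta_i^{[l]}+sv^{[l]}}\ge\|v\|_1^2.$$

Thus $f(s)-s^2\|v\|_1^2/2$ is continuous and convex, with a nonnegative right derivative at zero. It follows that $h_j-h_i\ge\|v\|_1^2/2$.

The entries of $v$ sum to zero, so $\hat\psi_j-\hat\psi_i=\sum_lv^{[l]}(\psi^{[l]}-\psi_c)$. By (3), this matrix has norm at most $\sigma\|v\|_1$. $\blacksquare$

### 4.2 Reformulated COCP with adaptation

Replacing the old cross-section by that of the new estimate can require a very large rescaling, because Assumption 1 does not relate the two sets. We instead keep the old sets and add just enough of the new one to absorb their model mismatch.

Start with $b_0=c_0=1$. For $j\ge1$, define

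$$c_j\triangleq\max\Big\{c_{j-1},\ \frac1\kappa\sum_{i<j}b_i\|\hat\psi_j-\hat\psi_i\|\Big\},\qquad b_j\triangleq c_j-c_{j-1}.\tag{11}$$

Then $b_i\ge0$ and $\sum_{i\le j}b_i=c_j$. The tube geometry is given by the Minkowski averages

$$\mathbb G_j\triangleq\frac1{c_j}\bigoplus_{i=0}^jb_i\,\mathbb G(\hat\psi_i),\qquad\mathbb S_j\triangleq\frac1{c_j}\bigoplus_{i=0}^jb_i\,\mathbb S(\hat\psi_i).\tag{12}$$

By convexity, $\mathbb G_j\subseteq\mathbb Y$. Its projection onto the state space is $\mathbb S_j$.

**Lemma 3.** Under Assumption 1,

$$\hat\psi_j\mathbb G_j\oplus(1-\kappa)\mathbb W\subseteq\mathbb S_j,\tag{13}$$

$$c_j\mathbb G_j\subseteq c_{j+1}\mathbb G_{j+1}.\tag{14}$$

*Proof:* Let $g=c_j^{-1}\sum_{i\le j}b_ig^i$ with $g^i\in\mathbb G(\hat\psi_i)$, and let $w\in(1-\kappa)\mathbb W$. By (11),

$$w'\triangleq w+\frac1{c_j}\sum_{i<j}b_i(\hat\psi_j-\hat\psi_i)g^i\in\mathbb W.$$

Using (4) for each model separately, we obtain

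$$\hat\psi_jg+w=\frac1{c_j}\sum_{i\le j}b_i(\hat\psi_ig^i+w')\in\mathbb S_j.$$

This proves (13). Inclusion (14) holds because $0\in\mathbb G(\hat\psi_{j+1})$. $\blacksquare$

The number $c_j$ measures the total enlargement caused by redesigns. The next lemma bounds it by the entropy spent so far.

**Lemma 4.** For every $j$, $\ c_j\le e^{\gamma h_j}\le L^\gamma$.

*Proof:* The claim holds for $j=0$. Suppose it holds for all smaller indices, and define

$$C(r)\triangleq\sum_{i<j:\ h_i\le r}b_i.$$

The sequence $h_i$ is nondecreasing. Hence $C(r)$ is either zero or equal to some $c_i$ with $i<j$ and $h_i\le r$. In both cases $C(r)\le e^{\gamma r}$. Therefore

$$\sum_{i<j}b_i\sqrt{h_j-h_i}=\int_{-\infty}^{h_j}\frac{C(r)\,dr}{2\sqrt{h_j-r}}\le e^{\gamma h_j}\int_0^\infty\frac{e^{-\gamma s}\,ds}{2\sqrt s}=\frac12\sqrt{\frac\pi\gamma}\;e^{\gamma h_j}.$$

Combining this with (10) and (6) gives

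$$\frac1\kappa\sum_{i<j}b_i\|\hat\psi_j-\hat\psi_i\|\le\frac\sigma\kappa\sqrt{\frac\pi{2\gamma}}\;e^{\gamma h_j}=e^{\gamma h_j}.$$

Since also $c_{j-1}\le e^{\gamma h_j}$, the claim follows from (11). $\blacksquare$

Choose any horizon $N\ge1$ and weights $Q,R\succ0$ and $P\succeq0$. The predicted scaling factors are $\beta_{i|t}\triangleq\underline\beta+\lambda^i(\beta_t-\underline\beta)$. With $g_{i|t}=(x_{i|t},u_{i|t})$, the COCP is

$$\begin{aligned}\mathbb P_t:\quad\min\ &\sum_{i=0}^{N-1}\big(\|x_{i|t}\|_Q^2+\|u_{i|t}\|_R^2\big)+\|x_{N|t}\|_P^2\\ \text{subject to }\ &x_{0|t}=x_t,\\ &x_{i+1|t}=\hat\psi_jg_{i|t},\quad g_{i|t}\in\beta_{i|t}\mathbb G_j\quad\forall i\in\mathbb I_0^{N-1}.\end{aligned}\tag{15}$$

**Algorithm 1 (Adaptive tube MPC).**

1. Set $t=j=0$ and compute $\mathbb G_0=\mathbb G(\hat\psi_0)$. Choose $\beta_0\ge\underline\beta$ with $x_0\in\beta_0\mathbb S_0$.
2. Solve $\mathbb P_t$, apply $u_t=u^*_{0|t}$, and measure $x_{t+1}$.
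3. If (8) fails, set $\beta_{t+1}=\beta_{1|t}$ and go to Step 5.
4. Otherwise, compute $\Theta_{j+1}$, $\hat\psi_{j+1}$, $c_{j+1}$ and $\mathbb G_{j+1}$ from (9), (7), (11) and (12). Set $\beta_{t+1}=\beta_tc_{j+1}/c_j$ and then $j\leftarrow j+1$.
5. Set $t\leftarrow t+1$ and return to Step 2.

Step 1 is always possible because $\mathbb W\subseteq\mathbb S_0$.

**Remark 2.** The sums in (12) need not be formed explicitly. If the sets $\mathbb G(\hat\psi_i)$ are polytopes, one auxiliary vector per summand and prediction step makes (15) a quadratic program. A redesign requires one convex entropy problem and one invariant set computation for a known model. Only transitions that trigger a redesign are stored.

### 4.3 Recursive Feasibility and Stability Analysis

Let $j(t)$ be the value of $j$ when $\mathbb P_t$ is solved.

**Theorem 1.** Suppose Assumption 1 holds. Under Algorithm 1, $\mathbb P_t$ is feasible at every time $t$, and

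$$\beta_t\ge\underline\beta,\qquad x_t\in\beta_t\mathbb S_{j(t)},\qquad g_t\in\beta_t\mathbb Y.$$

*Proof:* Let $\beta\ge\underline\beta$ and $g\in\beta\mathbb G_j$. Since $\delta+\varepsilon\beta=(1-\kappa)\beta-\nu(\beta-\underline\beta)$, Lemma 1 and (13) give

$$\|x^+-\hat\psi_jg\|_{\mathbb W}\le\delta+\varepsilon\beta\quad\Longrightarrow\quad x^+\in\big(\underline\beta+\lambda(\beta-\underline\beta)\big)\mathbb S_j.\tag{16}$$

We now use induction on $t$. Suppose $\beta_t\ge\underline\beta$ and $x_t\in\beta_t\mathbb S_j$, as is true at $t=0$.

Whenever $x_{i|t}\in\beta_{i|t}\mathbb S_j$, some input gives $g_{i|t}\in\beta_{i|t}\mathbb G_j$. By (16), the predicted successor lies in $\beta_{i+1|t}\mathbb S_j$. Hence $\mathbb P_t$ is feasible. It has a minimizer by compactness, and $g_t\in\beta_t\mathbb G_j\subseteq\beta_t\mathbb Y$. Two situations arise.

(i) *No redesign.* Condition (8) fails, so (16) gives $x_{t+1}\in\beta_{t+1}\mathbb S_j$.

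(ii) *Redesign.* By (14), $g_t\in\beta_{t+1}\mathbb G_{j+1}$. The new estimate satisfies

$$\|x_{t+1}-\hat\psi_{j+1}g_t\|_{\mathbb W}\le\delta\le(1-\kappa)\beta_{t+1}.$$

Inclusion (13) with index $j+1$ gives $x_{t+1}\in\beta_{t+1}\mathbb S_{j+1}$.

In both situations $\beta_{t+1}\ge\underline\beta$, which completes the induction. $\blacksquare$

**Theorem 2.** Suppose (3) and Assumption 1 hold. Algorithm 1 has the following properties for every $\psi\in\Psi$ and every disturbance sequence in $\delta\mathbb W$.

(a) It performs at most $\bar J\triangleq2\sigma^2\varepsilon^{-2}\ln L$ redesigns.

(b) The scaling factors satisfy $\beta_t\le L^\gamma\beta_0$. In particular, if

$$\delta\le\nu L^{-\gamma},\qquad x_0\in L^{-\gamma}\,\mathbb S(\hat\psi_0),\tag{17}$$

then one can choose $\beta_0\le L^{-\gamma}$, and (2) holds at all times.

(c) The scaling factors satisfy

$$\beta_t\le L^\gamma\big(\underline\beta+\lambda^{t-\bar J}(\beta_0-\underline\beta)\big).$$

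After the last redesign, $g_t$ converges exponentially to $(\delta/\nu)\mathbb Y$.

*Proof:* At a redesign, (8) and (9) imply $\|(\hat\psi_{j+1}-\hat\psi_j)g_t\|_{\mathbb W}>\varepsilon\beta_t$. Since $g_t\in\beta_t\mathbb Y$, we have $\|\hat\psi_{j+1}-\hat\psi_j\|>\varepsilon$. By (10), $h_{j+1}-h_j>\varepsilon^2/(2\sigma^2)$. Since $0\le h_j\le\ln L$, this proves (a).

Next, we claim that

$$\beta_t\le c_{j(t)}\big(\underline\beta+\lambda^{t-j(t)}(\beta_0-\underline\beta)\big).\tag{18}$$

This is an equality at $t=0$. A redesign multiplies both sides by $c_{j+1}/c_j$. At any other step, $\beta_{t+1}=(1-\lambda)\underline\beta+\lambda\beta_t$, which preserves (18) because $c_j\ge1$.

Lemma 4 and $j(t)\le\min\{t,\bar J\}$ now give the bounds in (b) and (c). Constraint satisfaction follows from $g_t\in\beta_t\mathbb Y$. After the last redesign, $\beta_t-\underline\beta$ is multiplied by $\lambda<1$ at every step. $\blacksquare$

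Thus the factor $L^\gamma$ is needed only during transients. The limiting set depends on neither $L$ nor $\sigma$, even if the parameter is never identified. The decay rate $\lambda$ depends on the instance through $\mu$, but (17) does not.

**Remark 3.** The geometry of $\Psi$ enters only through (10) and the range of $h$. Suppose instead that $\Psi$ is an affine image of a Euclidean unit ball, with radius at most $\sigma$ about its center. The choice $h(\theta)=\|\theta\|_2^2/2$ again gives (10). Theorem 2 then holds with $\ln L$ replaced by $1/2$, for any number of parameters.

When $\sigma$ is large and there are few parameters, the same algorithm satisfies a better bound. The reason is that a transition observed in a large tube gives very precise information.

**Theorem 3.** Suppose (3) and Assumption 1 hold, $\sigma\ge1$, and $\Psi$ has affine dimension $p\ge1$. Then Algorithm 1 satisfies

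$$\beta_t\le\beta_0\,\frac{2p}{\varepsilon}\Big(\frac{2\sigma p}{\varepsilon}\Big)^{\sqrt p}\Big(\frac{2\sigma}{\kappa}\Big)^{p+\sqrt p+1}\qquad\forall t.\tag{19}$$

Hence (2) holds whenever the right-hand side is at most one.

*Proof:* Put

$$M=(2\sigma p/\varepsilon)^{\sqrt p},\qquad\eta=\frac{\varepsilon}{pM},\qquad\beta^\star=\frac{2\beta_0}{\eta}.$$

Then $\beta^\star>\beta_0$. Also $2\delta/\beta^\star\le\eta$, because $\delta\le\beta_0$.

Let $t_1<\dots<t_J$ be the times at which (8) holds and $\beta_t\ge\beta^\star$. We first show that $J\le p+\sqrt p$.

Let $V$ be the $p$-dimensional span of the differences of elements of $\Psi$, and put $\Delta_r=\hat\psi_{j(t_r)}-\psi\in V$. By (1) and (8), $\|\Delta_rg_{t_r}\|_{\mathbb W}>\varepsilon\beta_{t_r}$. Choose $z_r$ of unit dual norm attaining the norm on the left, and define

$$\ell_r(\Delta)\triangleq z_r^\top\Delta g_{t_r}/\beta_{t_r}.$$

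Then $|\ell_r(\Delta)|\le\|\Delta\|$ and $\ell_r(\Delta_r)>\varepsilon$. For $i<r$, both $\hat\psi_{j(t_r)}$ and $\psi$ explain the transition at $t_i$ to within $\delta$. Therefore $|\ell_i(\Delta_r)|\le\eta$.

For $r\in\mathbb I_0^J$, define the symmetric convex bodies

$$\mathbb K_r\triangleq\{\Delta\in V\mid\|\Delta\|\le2\sigma,\ \ |\ell_i(\Delta)|\le\eta\ \ \forall i\in\mathbb I_1^r\}.$$

For $r\ge1$, we have $\pm\Delta_r\in\mathbb K_{r-1}$. Use $\ell_r$ as the first coordinate on $V$, and let $a$ be the $(p-1)$-dimensional volume of the section $\mathbb K_{r-1}\cap\{\ell_r=0\}$.

The two cones joining this section to $\pm\Delta_r$ give $\operatorname{vol}\mathbb K_{r-1}\ge2\varepsilon a/p$. By Brunn's theorem, the central section of a symmetric convex body is the largest of its parallel sections. Hence $\operatorname{vol}\mathbb K_r\le2\eta a$, and

$$\frac{\operatorname{vol}\mathbb K_{r-1}}{\operatorname{vol}\mathbb K_r}\ge\frac{\varepsilon}{p\eta}=M.$$

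This ratio does not depend on the coordinates. Since $\mathbb K_J$ contains the ball of radius $\eta$ in $V$,

$$M^J\le\frac{\operatorname{vol}\mathbb K_0}{\operatorname{vol}\mathbb K_J}\le\Big(\frac{2\sigma}{\eta}\Big)^p=M^{p+\sqrt p}.$$

As $M>1$, this proves the bound on $J$.

By (3) and (11), each redesign multiplies $\beta_t$ by at most $2\sigma/\kappa$. No other step increases it. Given $t$, consider the last time $s\le t$ with $\beta_s<\beta^\star$. Between $s$ and $t$, increases can occur only at the step from $s$ and at the times $t_r$. Thus $\beta_t\le\beta^\star(2\sigma/\kappa)^{J+1}$, which gives (19). $\blacksquare$

## 5 Limits for arbitrary causal controllers

A general controller may probe the plant to learn its parameters early. We construct a cascade whose delays make this ineffective. Each stage can be cancelled exactly if its gain is known, but the cancelling input must be chosen before any information about that gain arrives.

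**Lemma 5.** Let $\mathbb V$ be the convex hull of $L$ points in $[-1,1]^k$, and suppose $[-\rho,\rho]^k\subseteq\mathbb V$ with $\rho>0$. Then

$$\Gamma(\sigma,L)\ge\sum_{i=0}^k(\rho\sigma)^i.\tag{20}$$

*Proof:* Fix $\chi>1$ and put $\tau_i=2^i-1$.

*The plants.* There are inputs $u^1,\dots,u^k$ and states $y^0,\dots,y^k$. Each stage $i\in\mathbb I_1^k$ also has two shift registers of length $\tau_i$. The first has cells $f^{i,1},\dots,f^{i,\tau_i}$ and is fed by $y^{i-1}$. The second has cells $q^{i,1},\dots,q^{i,\tau_i}$ and is fed by $u^i$. The remaining equations are

$$y^0_{t+1}=d^0_t,\qquad y^i_{t+1}=a_if^{i,\tau_i}_t+q^{i,\tau_i}_t+d^i_t.$$

Each register equation also has an additive disturbance. The unknown vector $(a_1,\dots,a_k)$ ranges over $(\sigma/\chi)\mathbb V$, so $\Psi$ is the convex hull of $L$ models.

Let $\mathbb W$ be the box with half-width $1$ in the $y$-coordinates and half-width

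$$\zeta\triangleq\frac{\chi-1}{(\sigma+2)\tau_k}$$

in the register coordinates. The constraints are

$$|y^i|\le\chi,\qquad|f^{i,l}|\le\chi,\qquad|q^{i,l}|\le\sigma+\chi,\qquad|u^i|\le\sigma.$$

The distance of a model from the one with all $a_i=0$ is $\chi\max_i|a_i|\le\sigma$. Thus (3) holds.

*Assumption 1.* For a known model, apply $u^i=-a_iy^{i-1}$ from $x_0=0$, with disturbances in $\mathbb W$. The quantity $a_if^{i,\tau_i}+q^{i,\tau_i}$ then contains only register disturbances, and its modulus is at most $(\sigma+1)\tau_k\zeta$. Consequently,

$$|y^i|\le1+(\sigma+1)\tau_k\zeta\le\chi,\qquad|f^{i,l}|\le1+(\sigma+2)\tau_k\zeta=\chi.$$

It follows that $|u^i|\le\sigma$ and $|q^{i,l}|\le\sigma+\tau_k\zeta\le\sigma+\chi$.

Signals move only forward through the cascade, so the closed-loop matrix is nilpotent. Its reachable set from the origin is therefore a robust positively invariant polytope. The graph of the feedback over this polytope satisfies Assumption 1.

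*An arbitrary controller.* Fix a causal controller and let $x_0=0$. Set $d_0^0=\delta$. Set all other disturbances to zero, except the values $d^i_{2\tau_i}$ for $i\in\mathbb I_1^k$, which are chosen below. Then $y^0_{\tau_1}=\delta$. Since $\tau_{i+1}=2\tau_i+1$,

$$y^i_{\tau_{i+1}}=a_iy^{i-1}_{\tau_i}+u^i_{\tau_i}+d^i_{2\tau_i}.\tag{21}$$

Whatever inputs are applied, $f^{l,\tau_l}_t=0$ for $t\le\tau_l$. Hence the states and inputs up to time $\tau_i$ do not depend on $a_l$ or $d^l_{2\tau_l}$ for any $l\ge i$.

We may therefore choose these values successively for $i=1,\dots,k$. Take $a_i=\pm\rho\sigma/\chi$ and $d^i_{2\tau_i}=\pm\delta$, with signs such that the three terms in (21) do not cancel. The resulting parameter is admissible because $\mathbb V$ contains the cube. We obtain

$$|y^i_{\tau_{i+1}}|\ge\frac{\rho\sigma}{\chi}\,|y^{i-1}_{\tau_i}|+\delta.$$

The constraint $|y^k|\le\chi$ now requires $1/\delta\ge\chi^{-1}\sum_{i=0}^k(\rho\sigma/\chi)^i$. Letting $\chi\downarrow1$ proves (20). $\blacksquare$

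It remains to find polytopes with few vertices that contain high-dimensional cubes. Results of this kind are known for random sign vectors [17, 18]. We include a proof of the form needed here. Define

$$\varphi(\rho)\triangleq\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho).$$

**Lemma 6.** Let $\rho\in(0,1)$ and $r>\varphi(\rho)$. For all sufficiently large $k$ and all $L\ge e^{rk}$, there are $L$ points of $\{-1,1\}^k$ whose convex hull contains $[-\rho,\rho]^k$.

*Proof:* Choose $\eta>0$ such that $\bar\rho\triangleq\rho+2\eta<1$ and $r'\triangleq\varphi(\bar\rho)+\eta<r$. Fix $z$ with $\|z\|_1=1$, and let

$$E=\{v\in\{-1,1\}^k\mid z^\top v\ge\rho+\eta\}.$$

Let $\mathsf P$ be the uniform distribution on $\{-1,1\}^k$. Let $\mathsf Q$ have independent coordinates with means $\bar\rho\operatorname{sgn}z_i$, where $\operatorname{sgn}0=1$. Under $\mathsf Q$, the variable $z^\top v$ has mean $\bar\rho$ and is at most one. Hence $\mathsf Q(E)\ge\eta$.

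Under $\mathsf Q$, the variable $\ln(\mathsf Q(v)/\mathsf P(v))$ is a sum of $k$ independent, identically distributed terms with mean $\varphi(\bar\rho)$. Their law does not depend on $z$. For large $k$, the sum is therefore at most $r'k$ with probability at least $1-\eta/2$. It follows that

$$\mathsf P(E)\ge\tfrac\eta2e^{-r'k}.$$

The unit sphere of the $1$-norm has an $\eta$-net with at most $(3/\eta)^k$ points. Draw $v_1,\dots,v_L$ independently from $\mathsf P$. The probability that $\max_lz^\top v_l<\rho+\eta$ at some net point is at most

$$(3/\eta)^k\exp\big(-\tfrac\eta2e^{(r-r')k}\big),$$

which is less than one for large $k$. Some choice of points thus satisfies $\max_lz^\top v_l\ge\rho\|z\|_1$ for every $z$. The right-hand side is the support function of $[-\rho,\rho]^k$. $\blacksquare$

We can now compare Algorithm 1 with all causal controllers.

**Theorem 4.** The margin of Definition 1 has the following properties.

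(a) If $\sigma<1$, then $\sup_L\Gamma(\sigma,L)=1/(1-\sigma)$. At $\sigma=1$, $\ \Gamma(1,L)\ge\log_2L$.

(b) For every fixed $\sigma>1$,

$$\max\Big\{\log_2\sigma,\ \frac{\sigma^2}e-1\Big\}\le\liminf_{L\to\infty}\frac{\ln\Gamma(\sigma,L)}{\ln L}\le\limsup_{L\to\infty}\frac{\ln\Gamma(\sigma,L)}{\ln L}\le\frac{\pi\sigma^2}2.$$

(c) For every fixed $L\ge2$,

$$L-1\le\liminf_{\sigma\to\infty}\frac{\ln\Gamma(\sigma,L)}{\ln\sigma}\le\limsup_{\sigma\to\infty}\frac{\ln\Gamma(\sigma,L)}{\ln\sigma}\le\big(1+\sqrt{L-1}\big)^2.$$

*Proof:* Apply Lemma 5 with $\mathbb V=[-1,1]^k$ and $k=\lfloor\log_2L\rfloor$. This gives $\Gamma(\sigma,L)\ge\sum_{i=0}^k\sigma^i$. Together with (5), it proves (a). It also proves the lower bound $\log_2\sigma$ in (b).

The other lower bound in (b) is trivial unless $\sigma>\sqrt e$. In that case, put $\rho=\sqrt e/\sigma$, choose $r>\varphi(\rho)$, and let $k=\lfloor r^{-1}\ln L\rfloor$. For large $L$, Lemmas 5 and 6 give $\Gamma(\sigma,L)\ge e^{k/2}$. Letting $r\downarrow\varphi(\rho)$ shows that the lower limit is at least $1/(2\varphi(\rho))$.

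Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=1/(1-s^2)$, we have $2\varphi(\rho)\le\rho^2/(1-\rho^2)$. Hence

$$\frac1{2\varphi(\rho)}\ge\frac1{\rho^2}-1=\frac{\sigma^2}e-1.$$

For the upper bound in (b), Theorem 2 gives $\Gamma(\sigma,L)\le L^\gamma/\nu$. Let $L\to\infty$ and then $\kappa\uparrow1$.

For (c), let $\mathbb V\subseteq[-1,1]^{L-1}$ be a simplex with the origin in its interior. It contains a cube whose half-width $\rho>0$ does not depend on $\sigma$. Lemma 5 gives $\Gamma(\sigma,L)\ge(\rho\sigma)^{L-1}$. The upper bound follows from (19) with $\beta_0=\delta/\nu$ and $p\le L-1$; if $p=0$, the model is known. $\blacksquare$

For $\sigma\ge2$, the lower bound in (b) is at least $\sigma^2/5$. Use its first term when $\sigma^2\le6$ and its second otherwise. In this range, the exponent achieved by Algorithm 1 is therefore optimal up to an absolute constant.

**Remark 4.** The state matrices in Lemma 5 are strictly triangular in a common ordering. A diagonal scaling shows that $K=0$ quadratically stabilizes all of them. Theorem 4 thus remains true if Definition 1 is restricted to instances with a common quadratically stabilizing gain. For $\sigma\ge2$, assuming such a gain cannot improve the order of the worst-case exponent.

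**Remark 5.** The cascade has state dimension of order $2^k$. Some growth in dimension is necessary for the lower bound in (b). For fixed $n$ and $m$, we have $p\le n(n+m)$, and Theorem 3 gives a margin independent of $L$.

## 6 Numerical Example

Consider the network

$$x_{t+1}=Ax_t+u_t+d_t,\qquad A\in\mathbf{co}\{\pm A^{[1]},\dots,\pm A^{[L/2]}\},$$

with $L$ even. Each $A^{[l]}$ has absolute row sums at most $1.1$, and $A^{[1]}=1.1I$. No common stabilizing gain exists, since $K+1.1I$ and $K-1.1I$ cannot both be Schur.

Take $\mathbb X=\mathbb W=[-1,1]^n$ and $\mathbb U=1.1\,\mathbb W$. Assumption 1 holds with $\mathbb G(\hat\psi)=\{(x,-\hat Ax)\mid x\in\mathbb W\}$, and (3) holds with $\sigma=1.1$. For $\kappa=0.8$ and $\varepsilon=\nu=0.1$, we obtain $\gamma<3$. Theorem 2 guarantees constraint satisfaction whenever

$$\delta\le0.1\,L^{-3},\qquad\|x_0\|_\infty\le L^{-3},$$

with at most $242\ln L$ redesigns. These figures hold for every network size $n$.

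A redesign can be followed by hand when $n=1$ and $L=2$. Let $A=1.1$, $x_0=0$, $d_t\equiv\delta$ and $\beta_0=10\delta$. The initial estimate is $\hat A_0=0$, and the threshold in (8) is $2\delta$. The first two states are $x_1=\delta$ and $x_2=2.1\delta$. The second triggers a redesign, which gives $\hat A_1=1.1$, $c_1=1.375$ and

$$\mathbb G_1=\tfrac8{11}\,\mathbb G(\hat\psi_0)\oplus\tfrac3{11}\,\mathbb G(\hat\psi_1).$$

No further redesign occurs. The tube grows by the factor $1.375$, compared with the a priori bound $2^\gamma\approx7.8$.

## 7 Conclusion

This paper has shown that invariant sets designed separately for the models of a polytope suffice for adaptive tube MPC, provided that the disturbance and initial state leave an explicit margin. The results assume exact state measurements, a constant parameter and a known symmetric disturbance bound. At any fixed uncertainty radius $\sigma$, the margin is polynomial in the number of vertices and independent of the system dimensions. For $\sigma\ge2$, its degree is of order $\sigma^2$, and no causal controller improves this order in the worst case.

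The exact degree is not determined here. For large $\sigma$, the bounds on its leading constant are $1/e$ and $\pi/2$, and as $\sigma\downarrow1$ the two bounds do not match in order. Closing these gaps and treating output feedback are left for future work.
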